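# An interpolation proof of the central limit theorem for the multidimensional scaling mean shape

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give a short proof of the central limit theorem of Dryden, Kume, Le and Wood for the multidimensional scaling mean of independent and identically distributed reflection shapes in $\mathbb{R}^m$. The only further hypothesis is theirs, that the $m$th and $(m+1)$th eigenvalues of the expected Gram matrix differ; all other ties are allowed. We subtract a straight line from the scalar function that discards small eigenvalues, factorize the difference, and substitute the sample matrix. This one substitution gives both the linear term and an exact quadratic remainder. No expansion of eigenvalues or eigenvectors, contour integral or approximation argument is needed.

*Some key words:* Central limit theorem; Linear interpolation; Reflection shape; Repeated eigenvalue.

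## 1. Introduction

Once location and scale have been removed, a configuration of labelled points in $\mathbb{R}^m$ is determined up to rotation and reflection by its Gram matrix. A sample of such shapes can therefore be summarized by averaging the Gram matrices, keeping the $m$ largest eigenvalues of the average, and rescaling to unit trace. This mean goes back to Kent (1994) and was developed by Dryden et al. (2008), who call it the mean $\phi$-shape. Bhattacharya (2008) and Bandulasiri et al. (2009) use the same representation to study extrinsic means.

The main result of Dryden et al. (2008), their Theorem 1, gives the Gaussian limit of the sample mean $\phi$-shape when the retained population eigenvalues are separated from the discarded ones. Their proof imports expansions of individual eigenvalues and eigenprojections from Watson (1983). It is written for distinct eigenvalues, and the extension to ties is asserted without details.

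The difficulty is to linearize the truncation of a symmetric matrix, and several ways of doing so are known. The linear term is a case of the formula of Daletskii & Krein (1965) for the derivative of a matrix function. Feppon & Lermusiaux (2018) and Vu et al. (2021) obtain it for the truncated singular value decomposition. Closest to the present argument are the divided-difference identities that originate with Löwner (1934), set out to second order by Coine et al. (2016, §3), and the algebraic expansions of spectral projections in Reiss & Wahl (2020).

Thus neither the theorem nor the expansion behind it is new. Our contribution is a direct derivation, in which the expansion is read off from the error of a linear interpolation in one real variable. We fix notation in §2, give the whole proof in §§3 and 4, and compare it with the earlier routes in §5.

## 2. Reflection shapes and their mean

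Let $k>m$, and write $\|A\|=\{\mathrm{tr}(A^\top A)\}^{1/2}$ for a matrix or vector $A$. The pre-shape sphere $\mathcal S_m^k$ consists of the real $m\times(k-1)$ matrices $X$ with $\|X\|=1$. The reflection shape of $X$ is represented by $X^\top X$, a symmetric positive semidefinite matrix of unit trace. Averages of such matrices have the same properties, so their eigenvalues lie in $[0,1]$.

Suppose that $B=\sum_i\omega_iv_iv_i^\top$ has unit trace, with $\omega_1\geqslant\dots\geqslant\omega_{k-1}\geqslant0$ and orthonormal $v_i$. Define

$$
\phi(B)=\frac{1}{\omega_1+\dots+\omega_m}\sum_{i=1}^m\omega_iv_iv_i^\top .
$$

When $\omega_m=\omega_{m+1}$, any measurable choice of the $v_i$ may be used. For a real function $q$ on $[0,1]$, put $q(B)=\sum_iq(\omega_i)v_iv_i^\top$. This substitution respects sums and products, whether or not the functions are continuous. By the Cauchy–Schwarz inequality, for any vectors $a$ and $b$,

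$$
|a^\top q(B)\,b|\leqslant\|a\|\,\|b\|\,\sup|q|. \tag{1}
$$

Let $X$ be a random matrix in $\mathcal S_m^k$, and write

$$
\Xi=E(X^\top X)=\sum_{i=1}^{k-1}\delta_iu_iu_i^\top ,
$$

where $\delta_1\geqslant\dots\geqslant\delta_{k-1}\geqslant0$ and $U=(u_1,\dots,u_{k-1})$ is orthogonal. Let $X_1^\top X_1,\dots,X_n^\top X_n$ be independent copies of $X^\top X$, with average $\hat\Xi$.

DEFINITION 1 (Dryden et al., 2008). *The population and sample mean $\phi$-shapes are $\phi(\Xi)$ and $\phi(\hat\Xi)$, respectively.*

If $k=m+1$, then $\phi$ is the identity and the limit theorem is the ordinary one for an average. We therefore take $k>m+1$.

## 3. An interpolation identity

Suppose that $\gamma=\delta_m-\delta_{m+1}>0$, and let $c=(\delta_m+\delta_{m+1})/2$. Define

$$
f(x)=\begin{cases}x & x>c\\ 0 & x\leqslant c,\end{cases}
\qquad\qquad
\ell_{ij}=\begin{cases}1 & i\leqslant j\leqslant m\\ \delta_i/(\delta_i-\delta_j) & i\leqslant m<j\\ 0 & m<i\leqslant j.\end{cases} \tag{2}
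$$

Then $f(\Xi)=\sum_{i\leqslant m}\delta_iu_iu_i^\top$. The number $\ell_{ij}$ is the slope of the chord of $f$ between $\delta_i$ and $\delta_j$, or of the tangent if these points coincide.

LEMMA 1. *Assume that $\gamma>0$. Let $B$ be a $(k-1)\times(k-1)$ symmetric positive semidefinite matrix of unit trace, and put $D=B-\Xi$. Then, for $i\leqslant j$,*

$$
\bigl|u_i^\top\{f(B)-f(\Xi)\}u_j-\ell_{ij}\,u_i^\top Du_j\bigr|\leqslant4\gamma^{-2}\,\|Du_i\|\,\|Du_j\|. \tag{3}
$$

*Proof.* Subtracting the chord from $f$ and factorizing gives, for $0\leqslant x\leqslant1$,

$$
f(x)-f(\delta_j)-\ell_{ij}(x-\delta_j)=(x-\delta_i)\,r_{ij}(x)\,(x-\delta_j), \tag{4}
$$

where $r_{ij}(x)$ is as follows:

$$
\begin{array}{c|cc}
 & x\leqslant c & x>c\\ \hline
i\leqslant j\leqslant m & \dfrac{-x}{(x-\delta_i)(x-\delta_j)} & 0\\[3ex]
i\leqslant m<j & \dfrac{-\delta_i}{(\delta_i-\delta_j)(x-\delta_i)} & \dfrac{-\delta_j}{(\delta_i-\delta_j)(x-\delta_j)}\\[3ex]
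m<i\leqslant j & 0 & \dfrac{x}{(x-\delta_i)(x-\delta_j)}
\end{array}
$$

In absolute value, each numerator is at most $1$ and each factor in a denominator is at least $\gamma/2$. Hence $|r_{ij}|\leqslant4\gamma^{-2}$.

Substitute $B$ for $x$ in (4), and multiply by $u_i^\top$ on the left and $u_j$ on the right. Since

$$
f(\delta_j)u_j=f(\Xi)u_j,\qquad (B-\delta_jI)u_j=Du_j,\qquad u_i^\top(B-\delta_iI)=(Du_i)^\top,
$$

the result is

$$
u_i^\top\{f(B)-f(\Xi)\}u_j-\ell_{ij}\,u_i^\top Du_j=(Du_i)^\top r_{ij}(B)\,(Du_j). \tag{5}
$$

Now apply (1). □

## 4. The central limit theorem

The matrices $X_i^\top X_i$ are bounded, so $G_n=n^{1/2}(\hat\Xi-\Xi)$ converges in distribution to a symmetric Gaussian matrix $G$. The entries of $G$ have zero mean and the same covariances as those of $X^\top X$. Put $g^u_{ij}=u_i^\top Gu_j$, and let $\tilde G^u$ be the symmetric matrix with entries $\ell_{ij}g^u_{ij}$ for $i\leqslant j$, where $\ell_{ij}$ is given by (2).

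THEOREM 1 (Dryden et al., 2008). *In the setting of §2, suppose that $\delta_m\neq\delta_{m+1}$. Then $n^{1/2}\{\phi(\hat\Xi)-\phi(\Xi)\}$ converges in distribution to the zero-mean symmetric Gaussian matrix*

$$
Z=\frac{1}{\delta_1+\dots+\delta_m}\left\{U\tilde G^uU^\top-\left(\sum_{j=1}^mg^u_{jj}\right)\phi(\Xi)\right\}. \tag{6}
$$

*Proof.* Let $W_n=n^{1/2}\{f(\hat\Xi)-f(\Xi)\}$. By Lemma 1, for $i\leqslant j$,

$$
|u_i^\top W_nu_j-\ell_{ij}\,u_i^\top G_nu_j|\leqslant4\gamma^{-2}n^{-1/2}\|G_n\|^2=o_p(1).
$$

Hence $W_n\to U\tilde G^uU^\top$ in distribution. In particular, $\mathrm{tr}\,f(\hat\Xi)\to\mathrm{tr}\,f(\Xi)=\delta_1+\dots+\delta_m>0$ in probability.

The ordered eigenvalues of a symmetric matrix are continuous functions of its entries. Thus, with probability tending to one, exactly $m$ eigenvalues of $\hat\Xi$ exceed $c$. On that event $\phi(\hat\Xi)=f(\hat\Xi)/\mathrm{tr}\,f(\hat\Xi)$ and, since also $\phi(\Xi)=f(\Xi)/\mathrm{tr}\,f(\Xi)$,

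$$
n^{1/2}\{\phi(\hat\Xi)-\phi(\Xi)\}=\frac{W_n-\mathrm{tr}(W_n)\,\phi(\Xi)}{\mathrm{tr}\,f(\hat\Xi)} .
$$

Slutsky's theorem gives the limit (6), because $\mathrm{tr}(\tilde G^u)=\sum_{j\leqslant m}g^u_{jj}$. Finally, $Z$ is a linear function of $G$, and so is Gaussian with zero mean. □

*Remark* 1. Even the appeal to continuity of eigenvalues can be avoided. If $h$ is the indicator function of $x>c$, then $|h(x)-h(\delta_i)|\leqslant4\gamma^{-2}(x-\delta_i)^2$. In the notation of Lemma 1, this gives $|u_i^\top h(B)u_i-h(\delta_i)|\leqslant4\gamma^{-2}\|Du_i\|^2$, and summing over $i$ yields

$$
|\mathrm{tr}\,h(B)-m|\leqslant4\gamma^{-2}\|D\|^2 .
$$

The integer $\mathrm{tr}\,h(B)$ counts the eigenvalues of $B$ above $c$, and it must equal $m$ when $\|D\|<\gamma/2$.

*Remark* 2. Dryden et al. (2008) also assume that $X$ has rank $m$ almost surely. The proof above does not use this, and it allows the covariance of $G$ to be singular.

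The tangent space version, which is Corollary 1 of Dryden et al. (2008), follows at once. Their tangent space at $\phi(\Xi)$ is the linear space $\mathcal T$ of symmetric matrices $S$ with $\mathrm{tr}(S)=0$ and $u_i^\top Su_j=0$ for all $i,j>m$. Let $\psi_{\phi(\Xi)}(P)$ be the orthogonal projection of $P-\phi(\Xi)$ on to $\mathcal T$.

COROLLARY 1. *Under the assumptions of Theorem 1, $n^{1/2}\psi_{\phi(\Xi)}\{\phi(\hat\Xi)\}\to Z$ in distribution.*

*Proof.* By (2) and (6), $Z$ lies in $\mathcal T$. Orthogonal projection on to $\mathcal T$ is therefore a continuous linear map that fixes $Z$, and we apply it to the convergence in Theorem 1. □

## 5. Comparisons

### 5·1. *Expanding individual eigenprojections*

The original proof expands each of the $m$ terms of $\phi(\hat\Xi)$ separately. This introduces denominators $\delta_i-\delta_j$ with $i,j\leqslant m$, which cancel when the terms are collected. At a tie the separate expansions do not exist. For example, if $\delta_1=\delta_2>\delta_3$ and $t>0$, then

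$$
\Xi+t(u_1u_1^\top-u_2u_2^\top),\qquad\Xi+t(u_1u_2^\top+u_2u_1^\top)
$$

have leading eigenvectors $u_1$ and $2^{-1/2}(u_1+u_2)$, however small $t$ is. To cover ties, that argument must be reworked with groups of eigenvalues, and it still rests on a perturbation theorem for their projections. In Lemma 1, every difference in a denominator is taken across the cut at $c$, so ties on either side need no attention.

### 5·2. *Differentiating a matrix function*

Theorem 1 also follows from the Daletskii–Krein formula and the delta method, but then the work lies in the proof of that formula. One standard proof differentiates polynomials first. It reaches other functions by approximation (Bhatia, 1997, Theorem V.3.3) or by Hermite interpolation on the spectrum (Horn & Johnson, 1991, §6.6), and a second argument is needed to justify the replacement. Another proof uses contour integrals of the resolvent; see Kato (1980), Koltchinskii & Lounici (2016) and Carlsson (2018) for versions of this method. In the present problem it requires the integral representation, a resolvent expansion that is uniform along the contour, and a residue calculation. For the truncated singular value decomposition, Feppon & Lermusiaux (2018) use the geometry of the manifold of fixed-rank matrices, while Vu et al. (2021) start from coupled quadratic equations for the perturbed singular subspaces.

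Lemma 1 avoids these steps by using a different interpolant for each matrix entry. Only $\delta_i$ and $\delta_j$ matter for the $(i,j)$th entry, so a straight line suffices, and a linear function of a matrix needs no expansion.

### 5·3. *Discussion*

The ingredients of Lemma 1 are classical. Equation (4) is Newton's interpolation formula with two nodes, and $r_{ij}$ is a second divided difference; see de Boor (2005). The relation $(B-\delta_jI)u_j=Du_j$ underlies both Löwner's (1934) formula for $f(B)-f(\Xi)$ and the expansions of Reiss & Wahl (2020). Equation (5) is a finite-dimensional form of the known representation of the Taylor remainder by a bilinear Schur multiplier, which Coine et al. (2016, §3) treat for twice continuously differentiable functions. Our use of (1) corresponds to their Lemma 3.

The saving over these closest arguments lies in how (5) is reached. Löwner's formula has eigenvectors of $B$ on one side and eigenvectors of $\Xi$ on the other, and its coefficients depend on both spectra. A further perturbation step is then needed to obtain a linear term that depends only on the eigenstructure of $\Xi$. Placing the two linear factors of (4) on opposite sides of $r_{ij}(B)$ lets each act on a population eigenvector from the start. The sample eigenvalues and eigenvectors then enter the remainder only through $r_{ij}(B)$, for which a bound on a scalar function is enough. With Remark 1, the proof of Theorem 1 uses only the spectral theorem, the Cauchy–Schwarz inequality, the multivariate central limit theorem and Slutsky's theorem.

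## References

BANDULASIRI, A., BHATTACHARYA, R.N. & PATRANGENARU, V. (2009). Nonparametric inference for extrinsic means on size-and-(reflection)-shape manifolds with applications in medical imaging. *J. Mult. Anal.* **100**, 1867–82.

BHATIA, R. (1997). *Matrix Analysis*. New York: Springer.

BHATTACHARYA, A. (2008). Statistical analysis on manifolds: a nonparametric approach for inference on shape spaces. *Sankhyā* A **70**, 223–66.

CARLSSON, M. (2018). Perturbation theory for Hermitian matrix-functions based on vector-fields. arXiv:1811.08358.

COINE, C., LE MERDY, C., POTAPOV, D., SUKOCHEV, F. & TOMSKOVA, A. (2016). Resolution of Peller's problem concerning Koplienko–Neidhardt trace formulae. *Proc. Lond. Math. Soc.* **113**, 113–39. Numbering as in arXiv:1504.03843.

DALETSKII, JU.L. & KREIN, S.G. (1965). Integration and differentiation of functions of Hermitian operators and applications to the theory of perturbations. *Am. Math. Soc. Transl.* (2) **47**, 1–30.

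DE BOOR, C. (2005). Divided differences. *Surv. Approx. Theory* **1**, 46–69.

DRYDEN, I.L., KUME, A., LE, H. & WOOD, A.T.A. (2008). A multi-dimensional scaling approach to shape analysis. *Biometrika* **95**, 779–98.

FEPPON, F. & LERMUSIAUX, P.F.J. (2018). A geometric approach to dynamical model order reduction. *SIAM J. Matrix Anal. Appl.* **39**, 510–38.

HORN, R.A. & JOHNSON, C.R. (1991). *Topics in Matrix Analysis*. Cambridge: Cambridge University Press.

KATO, T. (1980). *Perturbation Theory for Linear Operators*, 2nd ed. Berlin: Springer.

KENT, J.T. (1994). The complex Bingham distribution and shape analysis. *J. R. Statist. Soc.* B **56**, 285–99.

KOLTCHINSKII, V. & LOUNICI, K. (2016). Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. *Ann. Inst. H. Poincaré Prob. Statist.* **52**, 1976–2013.

LÖWNER, K. (1934). Über monotone Matrixfunktionen. *Math. Z.* **38**, 177–216.

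REISS, M. & WAHL, M. (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. *Ann. Statist.* **48**, 1098–123.

VU, T., CHUNIKHINA, E. & RAICH, R. (2021). Perturbation expansions and error bounds for the truncated singular value decomposition. *Lin. Alg. Applic.* **627**, 94–139.

WATSON, G.S. (1983). *Statistics on Spheres*. New York: John Wiley.
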